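# The Classical Part of a Viscosity CBF: Dense in the Plane, Possibly Empty in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity control barrier functions (CBFs) need not be differentiable, and many arise from classical CBFs through maxima and limits. We ask whether they certify states that no classical CBF can certify. Call a state in the safe set of a viscosity CBF *classical* if some continuously differentiable CBF, with any Osgood rate function, has a safe set that contains the state and lies inside the given set. For Lipschitz systems with compact input sets, the answer depends on the dimension. In dimension one, every safe state is classical. In dimension two, the classical states are open and dense, although their share of the area can be arbitrarily small. In every dimension from three on, there may be none. This happens for a smooth, single-input, control-affine system and a Lipschitz viscosity CBF that has a bounded safe set and remains valid under small perturbations of the dynamics. That viscosity CBF cannot be obtained from classical CBFs by maxima and locally uniform limits.

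## I. Introduction

A control barrier function (CBF) certifies that a system can be kept in a set of states [2]. The classical definition requires continuous differentiability. Non-differentiable barrier functions appear when several certificates are combined [3], [4], and when a certificate is computed as a value function.

In [1], Hirsch, Fisac and Herbert introduce viscosity CBFs and show that they are exactly the continuous functions that give CBF-type safety guarantees. They also construct new viscosity CBFs from known ones by maxima and limits. Since a maximum of CBFs certifies the union of their safe sets, one may suspect that every viscosity CBF merely packages many classical certificates.

In this work, we test that suspicion. We define the *classical part* of the safe set of a viscosity CBF as the union of all classical safe sets inside it. We allow infinitely many classical CBFs, each with its own Osgood rate function.

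We show that the classical part can be empty precisely when the state dimension is at least three. In the plane, it contains every state that can safely reach a point with two linearly independent velocities, and its complement is nowhere dense. That complement can nevertheless have nearly full area.

We note that topological obstructions to classical CBFs are known. Kvalheim and Koditschek [5] and de Sa and Ames [6] give Brockett-type necessary conditions for a prescribed set with nonzero Euler characteristic. A related obstruction for control Lyapunov functions is given in [7]. These conditions leave open the option of certifying a smaller set with different topology, such as a tube around a periodic orbit. Our obstruction excludes all nonempty subsets at once. On the positive side, the converse theorems of Mestres and Cortés [8] assume a locally Lipschitz safe feedback. Our planar theorem assumes only open-loop control invariance and constructs the feedback.

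Several ideas are borrowed. The counterexamples use the impossibility of making a discrete decision continuously, which Lamport calls Buridan's principle [9]. The main one combines it with an unstable mode under quantized control, in the spirit of [10]. The planar proof uses inward-pointing tubes as in [11], chains of funnels as in [12], and the local recurrence underlying the theory of control sets [13].

## II. Problem Setting and Preliminaries

Consider the system
$$\dot{\mathbf x}=f(\mathbf x,\mathbf u),\tag{1}$$
where $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$ is Lipschitz with constant $L$, the set $\mathcal U\subset\mathbb R^m$ is compact, and control signals are measurable. Write
$$F(x)=\operatorname{co}f(x,\mathcal U),\qquad H(x,p)=\max_{u\in\mathcal U}p\cdot f(x,u).$$
A set is *control invariant* if, from each of its states, some control signal keeps (1) in the set for all $t\ge0$. The *safe set* of a function $h$ is $\{h>0\}$.

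A function $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *class $\mathcal K$* if it is continuous, strictly increasing and zero at zero. It is *Osgood* if also $\int_0^1dr/\alpha(r)=\infty$. Every locally Lipschitz class $\mathcal K$ function is Osgood.

**Definition 1 (Classical CBF).** A function $g\in C^1(\mathbb R^n)$ is a *classical CBF* if, for some Osgood function $\alpha$,
$$H(x,\nabla g(x))\ge-\alpha(g(x))\quad\text{whenever }g(x)>0.$$

**Remark 1.** The Osgood condition says exactly that positive solutions of $\dot r=-\alpha(r)$ stay positive (cf. [14]). Some such condition is needed: with $\alpha(r)=C\sqrt r$ and $C$ large, any given non-negative smooth bump function satisfies the inequality.

**Definition 2 (Viscosity CBF [1]).** A continuous $h:\mathbb R^n\to\mathbb R$ is a *viscosity CBF* with respect to a class $\mathcal K$ function $\alpha$ if
$$H(x,\nabla\varphi(x))\ge-\alpha(h(x))$$
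whenever $h(x)>0$, $\varphi\in C^1(\mathbb R^n)$, and $h-\varphi$ has a local maximum at $x$.

For viscosity CBFs we always take $\alpha$ locally Lipschitz. Let $\beta_\alpha(r,\cdot)$ solve $\dot y=-\alpha(y)$ with $y(0)=r$. By [1, Corollary 1], a continuous $h$ is a viscosity CBF if and only if it provides the *Barrier Guarantee*: whenever $h(x)>0$ and $\vartheta\in[0,1)$, some solution of (1) from $x$ satisfies
$$h(\mathbf x(t))\ge\beta_\alpha(\vartheta h(x),t)\quad\text{for all }t\ge0.$$
In particular, the safe set of a viscosity CBF is open and control invariant.

A *trajectory* will mean a solution of $\dot{\mathbf x}\in F(\mathbf x)$. We use two standard facts on compact time intervals [15].

- **(R1)** Every trajectory is generated by a measurable relaxed control. The same control generates uniformly close trajectories from nearby states, and its time-$t$ map is a homeomorphism.
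- **(R2)** Every trajectory is a uniform limit of solutions of (1) with the same initial state and piecewise constant controls.

## III. The Classical Part of a Safe Set

**Definition 3 (Classical Part).** The *classical part* of an open set $\Omega\subseteq\mathbb R^n$ is
$$\Omega_{\rm cl}=\bigcup\big\{\{g>0\}: g\text{ is a classical CBF and }\{g>0\}\subseteq\Omega\big\}.$$

It is convenient to describe this open set through feedback. A *feedback* on an open set $O$ is a locally Lipschitz vector field $X$ on $O$ with $X(x)\in F(x)$. We call $O$ *feedback invariant* if it has a feedback whose orbits exist in $O$ for all $t\ge0$.

Every $v\in F(p)$ is the value at $p$ of a feedback on $\mathbb R^n$, namely a fixed convex combination of the fields $f(\cdot,u)$. Feedbacks can be combined by partitions of unity.

**Lemma 1.** An open set is the safe set of a classical CBF if and only if it is feedback invariant.

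*Proof.* See Appendix A. The two directions adapt arguments of Artstein [16] and of Angeli and Sontag [17]. ∎

Thus $\Omega_{\rm cl}$ is the union of the feedback invariant open subsets of $\Omega$.

**Remark 2.** Restricting Definition 1 to locally Lipschitz $\alpha$ would create obstructions unrelated to non-differentiability inside the safe set. Consider $\dot x_1=-x_1$, $\dot x_2=u\in[-1,1]$ and
$$\Omega=\{0<x_1<1,\ |x_2|<e^{-1/x_1}\}.$$
The smooth law $u=-x_2/x_1$ keeps $\Omega$ invariant. However, a $C^1$ function with safe set in $\Omega$ is at most $Ce^{-1/x_1}$ there. It decays doubly exponentially along safe trajectories, which no locally Lipschitz $\alpha$ permits.

## IV. Main Theoretical Results

The first theorem gives a robust viscosity CBF with no classical certificate in or near its safe set.

**Theorem 1.** For every $n\ge3$ there are a Lipschitz, $C^\infty$, control-affine system on $\mathbb R^n$ with $\mathcal U=[-3,3]$, a bounded open set $G$, a number $\rho>0$, and a Lipschitz function $h$ with
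$$\emptyset\ne\{h>0\}\subset\{h\ge-\rho\}\subset G,$$
such that the following hold.

1. The function $h$ is a viscosity CBF with respect to $\alpha(r)=r$, for $f$ and for every Lipschitz $\tilde f$ with $\sup|\tilde f-f|\le\rho$.
2. For the dynamics $f$, we have $G_{\rm cl}=\emptyset$.
3. For the dynamics $f$, there is no $g\in C^1(\mathbb R^n)$ with $\emptyset\ne\{g\ge0\}\subset G$ such that $\nabla g\ne0$ and $H(x,\nabla g)\ge0$ on $\{g=0\}$.

*Proof.* See Appendix B. ∎

Item 3 covers the other common convention for CBFs, in which the safe set is closed and zero is a regular value [2].

The system describes a vehicle circling a track, where an island separates two lanes. An unstable mode is pushed up in one lane and down in the other. Choosing a lane once per lap keeps this mode bounded. Under continuous feedback, a connected family of safe initial states must make the same choice on every lap, so their unstable modes drift apart.

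If the safe set may have an irregular boundary, the classical part can be empty even for a linear system.

**Example 1.** Let
$$\dot x_1=-x_1,\qquad\dot x_2=0,\qquad\dot x_3=u\in[-7,7].$$
On $Q=(0,1)\times(-1,1)\times(-3,3)$, put $s=-\ln x_1$ and $q_k=3\sin(kx_2)$. In each window $|s-3k|\le1$, $k\ge1$, set
$$\kappa=\max_\pm\ \min\{1,\ 1\mp q_k,\ \pm(x_3-q_k)+7|s-3k|\}.$$
Set $\kappa=1$ elsewhere. Then $\kappa$ is continuous on $Q$. The function
$$h=\max\big\{0,\min\{x_1,\,1-x_1,\,1-|x_2|,\,3-|x_3|,\,\kappa\}\big\},$$
extended by zero outside $Q$, is continuous and has a nonempty safe set.

Start at a safe state and let $c$ be the initial value of $\min\{3-|x_3|,\kappa\}$. Use $u=0$ between windows. On entering or starting in a window, select a sign attaining the maximum, say $+$, so that $q_k\le1-c$. Within that window, use $u=7$ until $x_3=3-c$, and then $u=0$.

The last entry in $\kappa$ does not decrease during the climb and is at least $2$ afterward. Hence $\min\{3-|x_3|,\kappa\}\ge c$ forever, and $h(\mathbf x(t))\ge e^{-t}h(\mathbf x(0))$. So $h$ is a viscosity CBF.

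A nonempty feedback invariant subset of $\{h>0\}$ would contain a segment parallel to the $x_2$-axis. For large $k$, the function $q_k$ takes both values $\pm3$ on it. When the segment has flowed to $s=3k$, continuity gives a point with $x_3=q_k$, where $h=0$. Thus the classical part is empty.

The next result shows that two dimensions do not suffice for such examples. For $\Omega\subseteq\mathbb R^2$ open, define
$$P=\{x\in\Omega:F(x)\text{ spans }\mathbb R^2\}.$$
Let $A$ be the set of states from which some trajectory reaches $P$ without leaving $\Omega$. The set $P$ is open, and so is $A$ by (R1).

**Theorem 2.** Let $\Omega\subseteq\mathbb R^n$ be open and control invariant, for instance the safe set of a viscosity CBF.

1. If $n=1$, then $\Omega$ is the safe set of a classical CBF.
2. If $n=2$, then $\Omega\setminus\partial A\subseteq\Omega_{\rm cl}$. In particular, $\Omega_{\rm cl}$ contains $A$ and is dense in $\Omega$.

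*Proof.* See Appendix C. ∎

For the double integrator with $\mathcal U=[-1,1]$, for example, $A=\Omega$. Every state of every open control invariant set is then classical.

**Corollary 1.** Let $n=2$, let $\Omega$ be open and control invariant, and suppose each $f(\cdot,u)$ is real analytic. Then $\Omega\setminus\Omega_{\rm cl}$ has zero area.

*Proof.* If $P=\emptyset$, then $A=\emptyset$ and $\Omega_{\rm cl}=\Omega$. Otherwise, some analytic function $\det(f(\cdot,u_1),f(\cdot,u_2))$ is not identically zero. Its zero set has zero area and contains $\Omega\setminus\Omega_{\rm cl}$. ∎

Analyticity cannot be weakened to smoothness.

**Theorem 3.** For every $\varepsilon>0$ there are a Lipschitz, $C^\infty$, control-affine planar system and a viscosity CBF whose safe set $\Omega$ is bounded and has area $1$, while $\Omega_{\rm cl}$ has area less than $\varepsilon$.

*Proof.* See Appendix D. ∎

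## V. Consequences for the Synthesis of Viscosity CBFs

Theorem 1 shows that a search for a classical CBF can be infeasible on a robustly safe problem, however the CBF is parametrized. Maxima and limits do not recover the missing certificate.

**Theorem 4.** For the system of Theorem 1, the function $h$ does not belong to the smallest class of functions that contains all classical CBFs and is closed under finite maxima and locally uniform limits.

*Proof.* Fix $x_0$ with $h(x_0)>0$. The set $M=\{h=-\rho\}$ is nonempty and compact. Consider the continuous functions $g$ such that
$$g(x_0)\le0\quad\text{or}\quad\max_Mg\ge0.$$
This class is closed under both operations and does not contain $h$.

Suppose a classical CBF $g$ violated both conditions. The orbits supplied by Lemma 1 stay in $\{g>0\}$, so they never meet $M$. Then $\{g>0\}\cap\{h>-\rho\}$ would be a nonempty feedback invariant subset of $G$, contradicting Theorem 1. ∎

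**Remark 3.** Theorem 4 uses the negative values of $h$ and makes no claim about $\max\{0,h\}$. Approximations of that function may be positive everywhere, in which case their safe sets exclude no state.

**Remark 4.** The obstruction in Theorem 1 uses only continuous dependence of trajectories on the initial state (Lemma 2). It therefore also applies to time-varying and dynamic controllers with that property. The viscosity CBF persists under perturbation of $f$, but we do not claim that the obstruction does.

## VI. Conclusion

For scalar systems, viscosity CBFs certify no new sets, provided that classical CBFs may use Osgood rate functions. In the plane, they add at most a nowhere dense set of states, none of which can safely reach a point with two independent velocities. From dimension three on, a viscosity CBF can certify a robustly safe region in which classical CBFs certify nothing. The generalization in [1] therefore enlarges the class of safety problems that have a certificate at all.

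## Appendix

### A. Proof of Lemma 1

Let $g$ be a classical CBF. A partition of unity gives a feedback $X$ on $\{g>0\}$ with $\nabla g\cdot X>-2\alpha(g)$. Along its orbits, $g$ cannot reach zero in finite time, by the Osgood condition. Linear growth of $f$ prevents escape to infinity. Thus $\{g>0\}$ is feedback invariant.

Conversely, let $O$ be feedback invariant, with feedback $X$ and flow $\Phi_t$. Exhaust $O$ by compact sets $K_j\subset\operatorname{int}K_{j+1}$ such that $\Phi_t(K_j)\subset K_{j+1}$ for $0\le t\le1$. Choose smooth $\chi_j:O\to[0,1]$ equal to $0$ on $K_j$ and $1$ outside $K_{j+1}$. Then $\chi=\sum_j\chi_j$ has compact sublevel sets and satisfies $\chi(\Phi_tx)\le\chi(x)+t+2$. Hence
$$E_0(x)=\sup_{t\ge0}\,[\chi(\Phi_tx)-3t]$$
is a maximum over $t\in[0,1]$. It is locally Lipschitz, and it satisfies $E_0\ge\chi$ and $\nabla E_0\cdot X\le3$ almost everywhere.

By [18, Theorem B.1], a locally Lipschitz function on an open set can be smoothed with arbitrarily small losses in its values and in an almost-everywhere upper bound on its derivative along a locally Lipschitz field. Adding a constant, we obtain a smooth $E\ge\chi$ with $\nabla E\cdot X\le4$.

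Choose a continuous, strictly decreasing $b:[0,\infty)\to(0,\infty)$ such that $b(w)\le e^{-w}$ and $b(E)|\nabla E|\le e^{-E}$. This is possible because the sublevel sets of $E$ are compact. Put $\phi(w)=\int_w^\infty b$. Define $g=\phi(E)$ on $O$ and $g=0$ elsewhere. Both $g$ and $\nabla g$ tend to zero at $\partial O$, so $g\in C^1(\mathbb R^n)$.

Define $\alpha(0)=0$ and $\alpha(\phi(w))=4b(w)$, and extend $\alpha$ with slope one beyond $\phi(0)$. This function is class $\mathcal K$, and
$$\int_0^{\phi(0)}\frac{dr}{\alpha(r)}=\int_0^\infty\frac{dw}4=\infty.$$
Finally, $H(x,\nabla g)\ge\nabla g\cdot X\ge-\alpha(g)$ on $O$. ∎

### B. Proof of Theorem 1

First let $n=3$. Use cylindrical coordinates with angle $\theta$, radius $5+y$ and height $z$. Let $J$ be the arc $5/2\le\theta\le7/2$.

Choose a smooth function $a\ge0$ on the circle, supported in the interior of $J$, with $\int a=\ln(5/4)$. Choose a smooth $\sigma:\mathbb R\to[-1,1]$ with $\sigma(y)=\pm1$ for $\pm y\ge1$. On $\{|y|\le4,\ |z|\le4\}$, define
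$$\dot\theta=1,\qquad\dot y=u,\qquad\dot z=a(\theta)\,(z+4\sigma(y)).\tag{2}$$
Extend the drift and the input field to compactly supported smooth fields on $\mathbb R^3$. Set
$$G=\{|y|<3,\ |z|<3\}\setminus\{\theta\in J,\ |y|\le1\}.$$

**Lemma 2.** Let $\Sigma\subset G$ be a closed vertical segment of length $\ell>0$. There are $T,\varepsilon>0$ for which no jointly continuous family of absolutely continuous curves $\mathbf x_\xi:[0,T]\to G$, $\xi\in\Sigma$, satisfies
$$\mathbf x_\xi(0)=\xi,\qquad\operatorname{dist}(\dot{\mathbf x}_\xi,F(\mathbf x_\xi))\le\varepsilon\quad\text{a.e.}$$

*Proof.* Take $T=2\pi k$ with $(5/4)^k\ell>7$, and suppose such a family exists. Let $\theta_0$ be the common initial angle and put $\bar a(t)=a(\theta_0+t)$. We have $|\theta_\xi(t)-\theta_0-t|\le\varepsilon T$. Therefore
$$\dot z_\xi=\bar a(t)\,(z_\xi+4\sigma(y_\xi))+O(\varepsilon),$$
with a constant independent of the family.

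For small $\varepsilon$, whenever $\bar a(t)\ne0$, all the angles $\theta_\xi(t)$ lie in $J$. Then $|y_\xi(t)|>1$ for every $\xi$. Since $\Sigma$ is connected, $\sigma(y_\xi(t))$ is independent of $\xi$.

The height difference $\Delta$ between the two end curves thus satisfies $\dot\Delta=\bar a\Delta+O(\varepsilon)$. For small $\varepsilon$,
$$\Delta(T)=(5/4)^k\ell+O(\varepsilon)>6,$$
which is impossible in $G$. ∎

*Proof of Theorem 1.* **Item 2.** A nonempty feedback invariant subset of $G$ contains a vertical segment, whose orbits contradict Lemma 2. Lemma 1 gives $G_{\rm cl}=\emptyset$.

**Item 3.** For such a $g$, the open set $\{g>0\}$ is nonempty. Fix a vertical segment in it and take $\varepsilon$ from Lemma 2. Near each $p\in\{g=0\}$, the function $g$ has positive derivative along some field
$$f(\cdot,u)+\varepsilon\nabla g(p)/|\nabla g(p)|.$$
A partition of unity gives a locally Lipschitz field within $\varepsilon$ of $F$ that points strictly inward along $\{g=0\}$. Its orbits from the segment stay in the compact set $\{g\ge0\}$, contradicting Lemma 2.

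**Item 1.** Let $K=\{|\theta|\le1/2,\ |y|\le2,\ |z|\le2\}$. Consider the compact set of pairs
$$\omega=(x,\varsigma)\in K\times\{-1,1\}\quad\text{with}\quad\varsigma z\le0.$$
Define a solution $\gamma_\omega$ of (2) from $x$ as follows:

- Move $y$ at constant speed so that it reaches $2\varsigma$ at $\theta=2$.
- Hold $y$ there until $\theta=4$.
- Move $y$ at constant speed so that it reaches $0$ at $\theta=2\pi$.

The control is piecewise constant with $|u|\le8/3$, and the duration $T_\omega$ lies in $[5,7]$.

Over this lap, $z+4\varsigma$ is multiplied by $5/4$. For $\varsigma=1$, the height moves monotonically from $[-2,0]$ into $[-3/2,1]$. The other case is symmetric. Thus $\gamma_\omega$ stays in $G$ and ends in $\operatorname{int}K$. By compactness, there is $\delta>0$ such that all closed $\delta$-balls centered on these curves lie in $G$, and those centered at their final points lie in $K$.

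Set $\mu=L+1$ and $\rho=\delta e^{-7\mu}/2$. Define
$$N(x)=\min_{\omega,\ 0\le t\le T_\omega}e^{-\mu t}|x-\gamma_\omega(t)|,\qquad h=\rho-N.$$
Then $h$ is $1$-Lipschitz, $h=\rho$ on $K$, and $\{h\ge-\rho\}\subset G$.

Suppose $h(x)>0$. Some minimizer has $t<T_\omega$. Indeed, a minimizer with $t=T_\omega$ forces $x\in K$, and then there is also a minimizer with $t=0$. From $x$, apply the constant input $u$ that $\gamma_\omega$ uses just after time $t$. Gronwall's inequality gives
$$N(\mathbf x(s))\le e^{-s}N(x)\quad\text{for small }s\ge0.$$
If $h-\varphi$ has a local maximum at $x$, it follows that
$$\nabla\varphi(x)\cdot f(x,u)\ge N(x)=\rho-h(x).$$
Also $|\nabla\varphi(x)|\le1$, since $h$ is $1$-Lipschitz. Hence $\nabla\varphi(x)\cdot\tilde f(x,u)\ge-h(x)$.

For $n>3$, append $\dot w=-w$ with $w\in\mathbb R^{n-3}$. Replace $G$ by $G\times\{|w|<3\}$ and $K$ by $K\times\{|w|\le2\}$. All arguments are unchanged. ∎

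### C. Proof of Theorem 2

For $V\subseteq\Omega$, let $\mathcal R(V)$ be the set of states reachable from $V$ by trajectories in $\Omega$, including those of duration zero. It is control invariant. If $V$ is open, then so is $\mathcal R(V)$, by (R1).

We repeatedly use one observation. If a feedback keeps an open subset of its domain invariant for all positive time, then the states whose orbits enter that subset form a feedback invariant open set.

**Lemma 3.** Let $R$ be open and control invariant. Suppose that, for every $x\in R$, the set $F(x)$ lies in a line through the origin. Then its element $m(x)$ of least norm is a feedback whose orbits stay in $R$ for all $t\ge0$.

*Proof.* Given $x,y\in R$, choose $v\in F(y)$ with $|v-m(x)|\le L|x-y|$. The vectors $v$ and $m(y)$ lie on a common closed ray, and $|m|$ is $L$-Lipschitz. So
$$|v-m(y)|=|v|-|m(y)|\le2L|x-y|.$$
Hence $m$ is $3L$-Lipschitz.

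Suppose $m(x)\ne0$, and take a trajectory $\gamma$ from $x$ that stays in $R$. Let $t^*\le\infty$ be the first time at which $m(\gamma)=0$. Before $t^*$, we have $\dot\gamma=c(t)m(\gamma)$ with $c\ge1$ locally bounded. Thus $\gamma$ is a reparametrization of the $m$-orbit of $x$.

Moreover, $\int_0^{t^*}c=\infty$. This is clear if $t^*=\infty$. Otherwise it holds because a nonconstant orbit of a Lipschitz field cannot reach a zero in finite time. So the entire forward orbit lies on $\gamma$. ∎

Lemmas 1 and 3 prove Item 1 of Theorem 2. From now on, $n=2$.

**Lemma 4.** Let $X,Y$ be feedbacks on $\Omega$, let $g\in C^1(\Omega)$, and let $c_0<c_1$. Suppose an arc of the $Y$-orbit from $x$ ends in $\{g\ge c_1\}$, and $\nabla g\cdot X>0$ at all points of this arc where $c_0<g<c_1$. Then there are $c\in(c_0,c_1)$ and a feedback on $\Omega$, equal to $X$ on $\{g\ge c\}$, whose orbit from $x$ enters $\{g>c\}$.

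*Proof.* If $g(x)>c_0$, use $X$ itself. Otherwise, Sard's theorem gives a regular value $c'\in(c_0,c_1)$ of $g$ along the arc. Let $p$ be the first point of the arc at this level. Both $\nabla g\cdot X$ and $\nabla g\cdot Y$ have a positive lower bound on a ball around $p$.

Take $\chi(g)X+(1-\chi(g))Y$, where $\chi:\mathbb R\to[0,1]$ is smooth, zero below $c'$ and one above $c=c'+\delta$. The new orbit follows the arc to $p$. For small $\delta$, it passes level $c$ before it can leave the ball. ∎

**Lemma 5.** If $\mathcal R(x)$ meets an open set $V\subseteq\Omega$, then some feedback on $\Omega$ has an orbit from $x$ that enters $V$.

*Proof.* By (R2), a piecewise constant control leads from $x$ to $V$ within $\Omega$. We induct on its number of pieces, the case of zero pieces being trivial.

Let the first piece follow $Y=f(\cdot,u)$ from $x$ to $y$. We may assume it misses $V$. By induction, some feedback $X$ has an orbit $\gamma:[0,T]\to\Omega$ from $y$ to $V$. Let $L'$ be a Lipschitz constant for $X$ on a compact neighborhood $N\subset\Omega$ of this orbit. Put
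$$g_0(p)=\max_{0\le t\le T}\big[t-\Lambda e^{-L't}|p-\gamma(t)|\big].$$
For large $\Lambda$, the set $\{g_0\ge-3\}$ is compact and lies in $\operatorname{int}N$. Those of its points at which $t=T$ is a maximizer lie in a compact set $V_0\subset V$.

On $\{g_0>-3\}\setminus V_0$, we can advance a maximizing $t$ along with the flow of $X$. Gronwall's inequality then gives $\nabla g_0\cdot X\ge1$ almost everywhere on this set. A sufficiently fine mollification $g$ therefore has $g(y)>-1$, has $\{g\ge-2\}$ compact in $\Omega$, and satisfies
$$\nabla g\cdot X\ge1/2\quad\text{on }\{g\ge-2\}\setminus V.$$

Apply Lemma 4 with $c_0=-2$ and $c_1=-1$. Once the resulting orbit enters $\{g>c\}$, the value of $g$ increases at rate at least $1/2$ until the orbit enters $V$. Since $g$ is bounded above, it must do so. ∎

We next record where the direction of motion can be varied. Call $v$ *free at $p$* if it is a combination, with positive coefficients, of two linearly independent vectors of $F(p)$. Put
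$$Z=\{p\in\Omega:0\in F(p)\},\qquad S=P\setminus Z.$$
The set $Z$ is relatively closed and $S$ is open. We write $\operatorname{ri}$ for relative interior.

- **(F1)** If $v$ is free at $p\in\Omega$, there are a ball $B\subseteq P$ around $p$ and an open cone $\Gamma\ni v$ of directions free throughout $B$. Every segment in $B$ with direction in $\Gamma$ is traversed by a trajectory. This follows by extending the two independent vectors to feedbacks.
- **(F2)** If $p\in P$, every nonzero $v\in\operatorname{ri}F(p)$ is free. Indeed, $\det(v,\cdot)$ vanishes at $v$ but not on all of $F(p)$, so it takes both signs in $F(p)$ arbitrarily near $v$.
- **(F3)** If $p\in S$, the free directions form an open convex sector. They are the interior of the cone generated by $F(p)$.

For a dense sequence $(u_i)_{i\ge1}$ in $\mathcal U$, the feedback $\bar f=\sum_i2^{-i}f(\cdot,u_i)$ takes values in $\operatorname{ri}F$. So does $(1-\varepsilon)X+\varepsilon\bar f$, for any feedback $X$ and $0<\varepsilon\le1$. By continuous dependence, the feedback in Lemma 5 may therefore be taken with values in $\operatorname{ri}F$.

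**Lemma 6.** Let $I$ be a circle or an open interval containing $[0,\infty)$. Let $\gamma:I\to\Omega$ be an embedding with locally Lipschitz, nonvanishing derivative. Suppose that, for some $C\ge1$ and each $t$, there is $c(t)\in[1/C,C]$ with $c(t)\dot\gamma(t)\in F(\gamma(t))$.

1. If $I$ is an interval and $\dot\gamma$ is free at arbitrarily large times, then $\gamma(0)\in\Omega_{\rm cl}$.
2. If $I$ is a circle and $\dot\gamma$ is free at some time, then $x\in\Omega_{\rm cl}$ whenever $\mathcal R(x)$ meets $\gamma(I)$.

*Proof.* We build a tube that widens where the direction cannot be varied and narrows where it can.

Choose a smooth unit field $\nu(t)$ transverse to $\dot\gamma(t)$. The map $(\tau,d)\mapsto\gamma(\tau)+d\,\nu(\tau)$ gives coordinates on a tubular neighborhood $\{|d|<\bar r(\tau)\}\subset\Omega$, with $\bar r$ positive and continuous. The coordinate functions have locally Lipschitz gradients. On the curve, $\nabla\tau\cdot\dot\gamma=1$ and $\nabla d\cdot\dot\gamma=0$.

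At $(\tau,d)$, some velocity in $F$ lies within $L|d|$ of $c(\tau)\dot\gamma(\tau)$. After shrinking $\bar r$, this velocity satisfies
$$0<\dot\tau<2C,\qquad|\dot d|\le k(\tau)|d|\,\dot\tau\tag{3}$$
for a continuous function $k>0$. In the interval case, trim the left end of $I$ so that it is finite and all these data extend continuously to it, with $\bar r$ positive.

Choose free times $t_j\to\infty$, or a single free time in the circle case. At $\gamma(t_j)$, mix $c(t_j)\dot\gamma(t_j)$ with small amounts of velocities on either side of it. We obtain disjoint short intervals $I_j\ni t_j$ and numbers $b_j>0$ with the following property, after shrinking $\bar r$ again. Wherever $\tau\in I_j$, there is for each sign a velocity in $F$ with
$$0<\dot\tau<2C,\qquad\pm\dot d>b_j\dot\tau.\tag{4}$$

There is a $C^1$ function $r$ with $0<r<\bar r$ such that
$$r'>kr\ \text{ outside }\textstyle\bigcup_jI_j,\qquad r'>-b_j\ \text{ on }I_j.$$
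To construct it, take $\varepsilon_j\exp\int(k+1)$ on each complementary interval, continued over the adjacent intervals of the family $(I_j)$. On each $I_j$, interpolate between the two continuations with a fixed cutoff. Each $\varepsilon_j$ is subject to only finitely many smallness conditions.

By (3) and (4), at every point with $|d|=r(\tau)$ some velocity satisfies
$$0<\dot\tau<2C,\qquad\operatorname{sgn}(d)\,\dot d<r'(\tau)\dot\tau.$$
These conditions are open and convex in the velocity. A partition of unity gives a feedback $X$ satisfying the first throughout the tubular neighborhood and the second on $\{|d|=r\}$.

Orbits in $\{|d|<r\}$ cannot cross its sides, and $\tau$ increases at a bounded rate. On bounded time intervals they therefore remain in compact parts of the tubular neighborhood. Thus $\{|d|<r\}$ is feedback invariant, proving Item 1.

In the circle case, the closed tube is compact. Using cutoffs outside it, extend $X$ to a feedback on $\Omega$, and extend $g=r^2-d^2$ to a $C^1$ function that is negative outside the closed tube. Choose $0<c_1<\min_{\gamma(I)}g$ so that $\nabla g\cdot X>0$ on $\{0\le g\le c_1\}$.

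Lemma 5 gives a feedback orbit from $x$ to $\{g>c_1\}$. Lemma 4, with $c_0=0$, then gives a feedback that keeps $\{g>c\}$ invariant and leads $x$ into it. This proves Item 2. ∎

*Proof of Theorem 2, Item 2.* The open control invariant set $\mathcal R(\Omega\setminus\overline A)$ misses $P$. By Lemma 3, it lies in $\Omega_{\rm cl}$. The boundary of the open set $A$ is nowhere dense, so it remains to show $A\subseteq\Omega_{\rm cl}$. Fix $x\in A$.

**Case 1: $\mathcal R(x)$ meets $\operatorname{int}Z$.** By Lemma 5, a feedback $Y$ leads $x$ into an open ball $B$ with $\overline B\subset\operatorname{int}Z$. Choose a smooth $\chi:\Omega\to[0,1]$ that is zero on $\overline B$ and one outside $Z$. Then $\chi Y$ is a feedback.

Let $O$ be the open set of states whose $Y$-orbits enter $B$. Under $\chi Y$, states in $B$ are stationary. Every other state of $O$ traces an initial part of its $Y$-orbit, before that orbit enters $B$. Hence $O$ is feedback invariant and contains $x$.

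**Case 2: $\mathcal R(x)$ contains a nonempty open set $V$ with $\mathcal R(V)\cap P=\emptyset$.** Put $R=\mathcal R(V)$ and take $m$ from Lemma 3. By Lemma 5, a feedback $Y$ has an orbit arc from $x$ into $R$. Choose a smooth $\chi:\Omega\to[0,1]$ with compact support, equal to one on an open neighborhood $N$ of this arc. Then $\chi Y+(1-\chi)m$ is a feedback on $N\cup R$.

An orbit starting in $R$ remains there while it exists. If it existed only for a finite time, it would converge to a point outside $R$. That point would lie outside $\Omega$, by the definition of $R$. The final part of the orbit would then be an $m$-orbit, contradicting Lemma 3. So this feedback keeps $R$ invariant and leads $x$ into it.

**Case 3: some $p\in\mathcal R(x)\cap S$ lies in $\operatorname{int}\mathcal R(p)$.** Take $B,\Gamma$ from (F1) at $p$. Shrink $B$ so that $\overline B\subset S$ and one linear functional $\lambda$ is positive on $F(y)$ for all $y\in\overline B$.

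The set $B\cap(p-\Gamma)$ meets $\mathcal R(p)$. By Lemma 5, a feedback with values in $\operatorname{ri}F$ leads $p$ to some $q$ in this set. The segment from $q$ to $p$ has a free direction and satisfies $\lambda\le\lambda(p)$. The orbit initially satisfies $\lambda>\lambda(p)$, so it has a first return $q'$ to the segment.

If $q'=p$, the orbit is periodic, and Lemma 6 applies by (F2).

Otherwise, the orbit arc from $p$ to $q'$ and the segment from $q'$ to $p$ form a simple closed curve. Near each of its two corners, this curve is a graph over the coordinate $\lambda$, with free one-sided tangents. Mollify each graph near its corner, using a cutoff. The new slopes can be kept arbitrarily close to the interval between the one-sided slopes, so they remain free by (F1) and (F3).

The result is an embedded closed curve with Lipschitz derivative that meets $\mathcal R(x)$. Speeds in $F$ are bounded above and away from zero on $\overline B$. Thus Lemma 6 applies again.

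**Case 4: none of the preceding cases holds.** Then $Z$ is nowhere dense in every open subset of $\mathcal R(x)$, and every nonempty such subset can reach $S$. Since $x\in A$, (F1) shows that $x$ can also reach $S$.

Call a trajectory *regular* if its velocity is locally Lipschitz, nonzero and in $\operatorname{ri}F$. We construct a regular trajectory from $x$ that visits $S$ at arbitrarily large times, and then show that it is embedded.

*Construction.* Lemma 5 gives a regular trajectory from $x$ into $S$. Its velocity never vanishes, because it is an orbit containing a point outside $Z$. Extend it slightly backward, to a time $-\eta<0$.

Suppose a regular trajectory has been constructed up to a point $p\in S$. We extend it by at least one time unit to another point of $S$.

Choose $u_1,u_2$ with $f(p,u_1),f(p,u_2)$ independent. Applying these inputs for short times $t_1,t_2$ keeps the state in $S$ and gives the endpoint
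$$p+t_1f(p,u_1)+t_2f(p,u_2)+O(t_1^2+t_2^2).$$
By a degree argument, these endpoints include a nonempty open set $V$.

From a point of $V$, follow a control that stays in $\Omega$ for one time unit. By (R1), the endpoints from nearby starting points fill an open subset of $\mathcal R(x)$, which can reach $S$. By (R1) and (R2), a single piecewise constant control of duration at least one therefore leads a nonempty open set $V'\subseteq V$ into $S$ within $\Omega$.

The map from $V'$ to each switching point is a homeomorphism onto an open subset of $\mathcal R(x)$. We can therefore choose a point of $V'$ for which all switching points avoid $Z$. Together with the first two pieces, this gives a piecewise constant control from $p$ to $S$ with no switching point in $Z$. Each piece has nonzero velocity.

Replace each field $f(\cdot,u)$ used here by $(1-\varepsilon)f(\cdot,u)+\varepsilon\bar f$. The velocity with which we arrived at $p$ lies in $\operatorname{ri}F(p)$, so it too is the value of a feedback containing a positive share of $\bar f$. Replace every change of field, including the initial one, by linear interpolation over time $\varepsilon$.

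As $\varepsilon\to0$, the new trajectory converges uniformly to the old one. For small $\varepsilon$, it stays in $\Omega$ and ends in $S$. Its velocity is nonzero near the switching times because the state is outside $Z$, and elsewhere by convergence. This is the required extension.

Iteration gives a regular trajectory $\gamma:[-\eta,\infty)\to\Omega$ with $\gamma(0)=x$ that visits $S$ at arbitrarily large times.

*No return.* Suppose $t_0>0$ and $\gamma(t_0)\in P$. By (F1) and (F2), there are positive times $t_-<t_0<t_+$, arbitrarily close to $t_0$, and open neighborhoods $U_\pm\subseteq P$ of $\gamma(t_\pm)$, such that every point of $U_-$ can reach every point of $U_+$. We claim that
$$\mathcal R(\gamma(t_+))\cap U_-=\emptyset.\tag{5}$$
Otherwise, by (R1), all points of some nonempty open set $U\subseteq U_+$ could reach $U_-$, and hence all of $U_+$. Since $U\subseteq\mathcal R(x)$, it contains a point outside $Z$. That point would satisfy Case 3.

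*No accumulation.* Suppose $\gamma(t_k)\to\gamma(s)$ with $t_k\to\infty$. Choose $t_0$ as above with $t_->s$. By (R1), $\gamma(t_k)$ can reach $U_-$ for large $k$. This contradicts (5).

*Injectivity.* Suppose $\gamma(s)=\gamma(t)$ with $0\le s<t$. Since $\gamma$ is locally injective, we may assume it is injective on $[s,t)$. If this loop met $P$, it would do so at some $t_0\in(s,t)$, contradicting (5). Hence every field $f(\cdot,u)$ is tangent to the loop.

Choose a feedback that is nonzero at $\gamma(s)$. Near this point, both ends of the loop are reparametrized arcs of its orbit. If $\dot\gamma(s)$ and $\dot\gamma(t)$ pointed in opposite directions, the two ends would overlap. They therefore point in the same direction, and the loop is an embedded $C^1$ circle.

By uniqueness, this circle is invariant under every constant control. By (R2), it is invariant under all trajectories. Then $\gamma$ could never return to $S$, a contradiction.

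Thus $\gamma$ is injective on $[0,\infty)$. Local injectivity at $0$ and the absence of accumulation show that it is an embedding of $(-\eta,\infty)$ after $\eta$ is decreased. Its velocity is free at every visit to $S$, by (F2). Lemma 6 gives $x\in\Omega_{\rm cl}$. ∎

### D. Proof of Theorem 3

Let $C\subset(0,1)$ be a Cantor set of length greater than $1-\varepsilon$. Denote its bounded complementary intervals by $I_k$, $k\ge1$, and their midpoints by $m_k$. Choose a smooth $b\ge0$ that is positive exactly on $\bigcup_kI_k$. Consider
$$\dot x_1=-x_1,\qquad\dot x_2=b(x_2)u,\qquad|u|\le1.$$
On the open unit square, put $s=-\ln x_1$. For $x_2\in I_k$, put
$$\eta_k(x_2)=\int_{m_k}^{x_2}\frac{dr}{b(r)}.$$
Since $b$ is Lipschitz and vanishes at the endpoints of $I_k$, the map $\eta_k:I_k\to\mathbb R$ is a diffeomorphism. Along solutions, $\dot s=1$ and $\dot\eta_k=u$.

Define $\kappa=\min\{1,|s-3k|+|\eta_k|\}$ when $x_2\in I_k$, and $\kappa=1$ otherwise. This function differs from $1$ only on a family of disjoint compact sets that is locally finite in the open square. Hence it is continuous there.

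Choose a continuous $\psi\ge0$ that is positive exactly on $(0,1)$ and equals $1$ on $[\min C,\max C]$. Set
$$h=\min\{x_1,\,1-x_1,\,\psi(x_2),\,\kappa\}$$
on the square and $h=0$ elsewhere. Then $h$ is continuous, and its safe set is
$$\Omega=(0,1)^2\setminus\{(e^{-3k},m_k):k\ge1\}.$$

From a state with $x_2\in I_k$, use $u\equiv1$ if $\eta_k\ge0$ and $u\equiv-1$ otherwise. From any other state, use $u\equiv0$. Then $\kappa$ and $1-x_1$ do not decrease, $\psi(x_2)$ is constant, and $x_1$ decays as $e^{-t}$. So $h$ provides the Barrier Guarantee for $\alpha(r)=r$ and is a viscosity CBF.

Suppose a feedback invariant set $O\subseteq\Omega$ contained a point $(x_1,x_2)$ with $x_2\in C$. Every neighborhood of $x_2$ contains infinitely many of the intervals $\overline I_k$. Thus $O$ contains $\{x_1\}\times\overline I_k$ for some $k$ with $e^{-3k}<x_1$.

The endpoints of this segment keep their second coordinates, because $b$ vanishes there. When the first coordinate reaches $e^{-3k}$, the intermediate value theorem gives an orbit at $(e^{-3k},m_k)\notin\Omega$. This is a contradiction. Hence $\Omega_{\rm cl}$ misses $(0,1)\times C$ and has area less than $\varepsilon$. ∎
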